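# Under-sampled FALKON preconditioners: worst-case iteration counts and a lower bound on samples and passes

Claude

*Autonomous unpublished manuscript*

## Abstract

FALKON solves weighted kernel least squares by conjugate gradient, with a preconditioner built from $Q$ sampled points. Let $\Lambda=\bar w\kappa^2/\lambda$, where $\bar w$ is the mean weight, $\kappa$ bounds the features and $\lambda$ is the regularization parameter. Logarithmically many iterations are known to suffice when $Q\gtrsim\Lambda\log\Lambda$. We determine, up to logarithmic factors, the worst-case number of iterations for every $1\le Q\le\Lambda$, in exact arithmetic and at any inverse-polynomial relative accuracy of at most $\Lambda^{-1/2}$. It equals
$$\min\{(\Lambda Q^2)^{1/3},\ (\Lambda^2/Q)^{1/3},\ \Lambda/Q\}.$$
This count is not monotone in $Q$. It peaks at $\Lambda^{5/9}$, and it exceeds the cost $\Lambda^{1/3}$ of using no preconditioner whenever $1\ll Q\ll\Lambda^{2/3}$. With only $Q$ sampled Nyström centres, as in the original FALKON, the count is $\min\{Q,\Lambda/Q\}$. We also prove that a randomized solver which adaptively reads $Q$ points and makes $t\ge1$ matrix-vector passes needs $t^2(Q+t)\gtrsim\Lambda$, even for constant accuracy. Enlarging the ridge term inside the preconditioner attains this limit up to logarithms.

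# Chapter 1. Introduction

Kernel methods lead to large and badly conditioned linear systems. On large data sets these systems are solved iteratively, and each iteration visits all the data. A common remedy is to form the same system on a small random sample and use it as a preconditioner.

FALKON [13] combines this idea with a Nyström projection. Marteau-Ferey's thesis [11] extends it to weighted problems, which include the Newton steps of logistic regression. The thesis separates the $M$ centres from the $Q$ points of the preconditioner, and draws the latter proportionally to the weights. Its Lemma 1 and Proposition 1 give a bounded condition number once $Q$ reaches a threshold, which is of order $\Lambda\log\Lambda$ in the worst case. The Newton scheme of [12] also samples enough points to bound the condition number. These results do not cover smaller samples, although such samples are used in practice: the SUSY experiment in [11] has $\lambda=10^{-6}$ and $M=Q=10^4$. The sensitivity of FALKON to small regularization is observed numerically in [6].

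Some upper bounds are known below the threshold. In distributed optimization, one enlarges the ridge term of the sampled matrix [18], which gives $\tilde O(\sqrt{\Lambda/Q})$ iterations on quadratics [8]. Related trade-offs between samples and full passes appear in [9]. With no sample at all, a bound on the trace gives $\tilde O(\Lambda^{1/3})$ iterations, by the classical treatment of outlying eigenvalues [2]; see also [10].

The closest lower bounds concern different models. The bounds of [4, 5, 15] count matrix-vector products alone. The bound of [1] concerns adversarially chosen local objectives that are close to each other. None of them gives the solver a separate budget of data points.

Our aim is to find how far the requirement on $Q$ can be lowered, and at what cost in iterations. We obtain matching bounds, up to logarithms, for the algorithm of [11] and for that of [13]. For both, an under-sampled preconditioner can be polynomially worse than none. We then prove a lower bound for all solvers based on reading points and on matrix-vector passes. All our results concern the optimization error, in the worst case over the data and in exact arithmetic.

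Chapter 2 recalls the problem and the algorithm. Chapter 3 defines the solvers we study, and Chapter 4 states the results. The proofs are in the appendices.

# Chapter 2. Background

Section 2.1 introduces the weighted problem and normalizes it. Section 2.2 describes FALKON in this normalization.

## 2.1 Weighted least squares on a subspace

We are given features $\phi_1,\dots,\phi_n$ in a Hilbert space $\mathcal H$ with $\|\phi_i\|\le\kappa$, weights $w_i>0$ with mean $\bar w$, a vector $b\in\mathbb R^n$ and $\lambda>0$. Let $\mathcal H_M$ be a finite-dimensional subspace, usually spanned by $M$ training points called centres. Let $P_M$ be the orthogonal projector onto it. The problem is
$$\min_{\theta\in\mathcal H_M}\ \frac1n\sum_{i=1}^n\Big(\frac{w_i}2\langle\theta,\phi_i\rangle^2-b_i\langle\theta,\phi_i\rangle\Big)+\frac\lambda2\|\theta\|^2.\tag{$\mathcal Q$}$$
Set
$$\Lambda=\frac{\bar w\kappa^2}\lambda,\qquad p_i=\frac{w_i}{n\bar w},\qquad v_i=\sqrt{\frac{\bar w}\lambda}\,P_M\phi_i,\qquad\Sigma=\sum_ip_i\,v_i\otimes v_i.$$
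Then $\|v_i\|^2\le\Lambda$, and the solution is $\theta_*=A^{-1}h$, where
$$A=I+\Sigma,\qquad h=\frac1{n\lambda}\sum_ib_iP_M\phi_i.$$
We assume $h\ne0$. The *relative error* of $\theta$ is $\|\theta-\theta_*\|_A/\|\theta_*\|_A$, with $\|\theta\|_A^2=\langle\theta,A\theta\rangle$. Its square is the suboptimality of $\theta$ in $(\mathcal Q)$ divided by that of $0$.

## 2.2 FALKON with weights

Draw $i_1,\dots,i_Q$ independently from $(p_i)$ and let
$$G=\frac1Q\sum_{l=1}^Qv_{i_l}\otimes v_{i_l}.$$
By Lemmas 2 and 4 of [11], FALKON is the conjugate gradient method for $A\theta=h$, started at $0$ and preconditioned by $I+G$. By *no preconditioner* we mean that $I+G$ is replaced by the identity of $\mathcal H_M$.

The statistical theorem of [11] takes $\lambda=n^{-1/2}$, so that $n=\Lambda^2$ when $\kappa=\bar w=1$. In that regime, a relative suboptimality of $n^{-1/2}$ is a relative error of $\Lambda^{-1/2}$.

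# Chapter 3. Solvers with a small sample

Section 3.1 places FALKON in a one-parameter family. Section 3.2 defines a much larger class of solvers. Throughout, $\Lambda\ge4$, $Q$ is an integer in $[1,\Lambda]$, and
$$k=\Lambda/Q$$
is the under-sampling factor.

## 3.1 Shifting the preconditioner

**Definition 1 (shifted FALKON).** *For $1\le\rho\le k$, FALKON with shift $\rho$ uses the preconditioner $\hat A=I+G/\rho$. We write $\tau(\epsilon)$ for the first iteration at which its relative error is at most $\epsilon$.*

The algorithm of [11] is the case $\rho=1$. A shift replaces $\lambda$ by $\rho\lambda$ in one Cholesky factorization. It changes neither the problem being solved nor the cost of an iteration.

## 3.2 Reads and passes

**Definition 2 (general solver).** *Let $\mathcal H_M=\mathcal H=\mathbb R^m$. A $(Q,t)$-solver knows $m,n,\lambda,w,b$ and accesses the features through*

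- *at most $Q$ reads, each returning $\phi_i$ for a chosen index $i$;*
- *at most $t$ passes, each returning $(\langle\phi_i,\theta\rangle)_{i\le n}$ and $\sum_iu_i\phi_i$ for chosen $\theta\in\mathbb R^m$ and $u\in\mathbb R^n$.*

*These operations may be interleaved, adaptive and randomized. All other (measurable) computation is free.*

One FALKON iteration uses two passes. A general solver may also change its preconditioner, or use earlier passes to decide which points to read. A method that exploits the Gram matrix of centres taken from the training set must count those centres as reads.

# Chapter 4. Theoretical results

Section 4.1 gives the iteration count of FALKON, and Section 4.2 treats the case $M=Q$. Section 4.3 gives the lower bound for general solvers. The letters $c,C$ denote positive absolute constants.

## 4.1 The number of iterations for every sample size

**Theorem 1 (iteration count).** *Let $1\le\rho\le k$ and*
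$$L=\min\{k/\rho,\ Q^2\},\qquad\mathcal T=\min\{(kL)^{1/2},\ (\Lambda L)^{1/3}\}.$$

*(a) For all data and all $\epsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$, simultaneously for all $\mathcal H_M$ and $b$,*
$$\tau(\epsilon)\le C\,\mathcal T\log^2\frac\Lambda{\epsilon\delta}.$$

*(b) For every $n\ge\Lambda^2$ there is a data set with $w_i=b_i=1$, kernel $K(x,x')=\mathbf 1_{x=x'}$ and $\lambda=1/\Lambda$ for which the following holds. Let $\mathcal H_M$ be spanned by all the data, or by $M\ge\Lambda\log\Lambda$ uniformly drawn centres. With probability at least $1-1/\Lambda$,*
$$\tau(\Lambda^{-1/2})\ge c\,\mathcal T/\log\Lambda.$$

The data set in (b) depends on $Q$ and $\rho$, but it is fixed before any sampling. The table gives $\mathcal T$ for the two extreme shifts.

| Sample size | FALKON ($\rho=1$) | Shift $\rho=k$ |
|---|---|---|
| $1\le Q\le\Lambda^{1/3}$ | $(\Lambda Q^2)^{1/3}$ | $\Lambda^{1/3}$ |
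| $\Lambda^{1/3}\le Q\le\Lambda^{1/2}$ | $(\Lambda^2/Q)^{1/3}$ | $(\Lambda/Q)^{1/2}$ |
| $\Lambda^{1/2}\le Q\le\Lambda$ | $\Lambda/Q$ | $(\Lambda/Q)^{1/2}$ |

With no preconditioner, $C\Lambda^{1/3}\log(2/\epsilon)$ iterations always suffice (Section D.1). In the worst case, FALKON therefore starts to help only at $Q\approx\Lambda^{2/3}$. For $\lambda=n^{-1/2}$ and $Q=n^{1/6}$, it can need $n^{5/18}$ iterations where plain conjugate gradient needs $n^{1/6}$, up to logarithms. This exceeds even the textbook bound $\sqrt\Lambda=n^{1/4}$ for the unpreconditioned system.

The reason is that a small sample errs in two ways. A heavy cluster that it misses leaves a large eigenvalue in $\hat A^{-1}A$. A light cluster that it hits creates a small eigenvalue, which the original system did not have. The factor $L$ is the price of these small eigenvalues, and the shift $\rho=k$ removes it.

**Note.** Part (b) also holds for the Gaussian kernel. For $\rho=1$, some restriction on the accuracy is necessary: at constant accuracy the factor $L$ disappears if $b$ and $\mathcal H_M$ are independent of the sample. Both facts are proved in Section D.1. The example also applies to logistic regression, whose Newton step at $0$ has $w_i=1/4$ and $b_i=y_i/2$.

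## 4.2 As many centres as preconditioning points

The original FALKON [13] builds its preconditioner from the centres themselves. The experiments of [11] also take $M=Q$. The slowdown persists in this case.

**Theorem 2 (the case $M=Q$).** *Let $w_i=1$ and $\rho=1$. Let $\mathcal H_M$ be spanned by $Q$ independent uniform training points. These may be the preconditioning points, or be drawn independently of them.*

*(a) For all data and $\epsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\tau(\epsilon)\le\min\Big\{Q,\ Ck\log^2\frac\Lambda{\epsilon\delta}\Big\}.$$

*(b) For every $n\ge\Lambda^2$ there is a data set with $\|\phi_i\|\le1$, $b_i=1$ and $\lambda=1/\Lambda$ such that, with probability at least $1-1/\Lambda$,*
$$\tau(\Lambda^{-1/2})\ge c\,\min\{Q,k\}/\log^2\Lambda.$$

At $M=Q=\sqrt\Lambda$, FALKON can thus need $\Lambda^{1/2}$ iterations, up to logarithms. On the same problem, $\Lambda^{1/3}$ suffice with no preconditioner and $\Lambda^{1/4}$ suffice with the shift $\rho=k$. Unlike the example in Theorem 1, this one contains features of very small norm.

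## 4.3 A lower bound for general solvers

**Theorem 3 (reads against passes).** *Let $n\ge\Lambda$, and let $t\ge1$ be an integer with*
$$t^2(Q+t)\le c\Lambda.$$
*There is a distribution over problems with $w_i=1$, $\|\phi_i\|\le1$ and $\lambda=1/\Lambda$ on which every $(Q,t)$-solver has relative error greater than $1/2$ with probability at least $2/3$.*

A solver that succeeds on every problem with probability at least $1/2$ therefore needs
$$t\gtrsim\min\{\Lambda^{1/3},\ (\Lambda/Q)^{1/2}\}.$$
By Theorem 1(a), the shift $\rho=k$ attains this bound up to logarithms for every $Q$. In particular, no rule for choosing the points and no other use of them gives polylogarithmically many passes with $Q\le\Lambda^{1-\eta}$, for fixed $\eta>0$.

# Conclusion

In the model of reads and passes, the worst-case sample size of [11] cannot be reduced by a polynomial factor without a polynomial number of iterations. Below that size the FALKON preconditioner is suboptimal at high accuracy, and it can be worse than no preconditioner. Replacing its ridge term by $\bar w\kappa^2/Q$ gives the optimal trade-off up to logarithms.

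We have not determined the exact logarithmic factors. We also make no claim about the excess risk of early iterates under source or capacity conditions.

# Appendix A. Definitions and classical tools

The operator $\hat A^{-1}A$ is self-adjoint and positive for the inner product defined by $A$. Unless stated otherwise, "eigenvalue" refers to this operator. A *residual polynomial* is a real polynomial $p$ with $p(0)=1$. We use the following facts.

**(A1) Conjugate gradient [14].** The $t$-th iterate satisfies
$$\|\theta_t-\theta_*\|_A=\min_p\|p(\hat A^{-1}A)\theta_*\|_A,$$
where $p$ ranges over residual polynomials of degree at most $t$.

**(A2) Chebyshev polynomials [14].** Let $0<a<U$ and $0<\epsilon<1$. There is a residual polynomial of degree $\lceil\frac12\sqrt{U/a}\log(2/\epsilon)\rceil$ whose modulus is at most $\epsilon$ on $[a,U]$ and at most $1$ on $[0,U]$.

**(A3) Bernstein and Markov inequalities [3].** A trigonometric polynomial $f$ of degree $t$ satisfies $\sup|f'|\le t\sup|f|$. An algebraic polynomial $p$ of degree $t$ satisfies $\sup_{[0,U]}|p'|\le(2t^2/U)\sup_{[0,U]}|p|$.

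**(A4) Matrix Bernstein inequality [16, Theorem 7.7.1].** Let $Z_l$ be independent centred symmetric matrices with $\|Z_l\|\le R$ and $\sum_l\mathbb EZ_l^2\preceq V$. For $y\ge\|V\|^{1/2}+R/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_lZ_l\Big)\ge y\Big)\le4\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+Ry/3}\Big).$$

**(A5) Inverse Wishart moments [17].** Let $X$ be a $(D+4)\times D$ standard Gaussian matrix, $W=X^\top X$, and $e$ a unit vector. Then $Y=e^\top W^{-1}e$ has the law of $1/\chi_5^2$, so $\mathbb EY^2=1/3$. Moreover $\mathbb E\,e^\top W^{-2}e=(D+3)/12$.

# Appendix B. Analytic results

This appendix contains the deterministic part of the analysis of FALKON.

## B.1 Spectra on which conjugate gradient is fast

**Lemma 1 (outliers).** *The $j$-th largest eigenvalue is at most $1+\Lambda/j$. At most $Q$ eigenvalues are smaller than $1$.*

*Proof.* Apply the Courant–Fischer formula to the quotient $\|\theta\|_A^2/\|\theta\|_{\hat A}^2$. The first claim follows from $\hat A\succeq I$ and $\operatorname{Tr}\Sigma\le\Lambda$. For the second, the quotient is at least $1$ on $\ker G$, which has codimension at most $Q$. □

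The next argument goes back to [2].

**Lemma 2 (deflation).** *Let $0<a\le1<U$. Suppose that all eigenvalues are at least $a$ and that at most $J$ exceed $U$. Then*
$$\tau(\epsilon)\le J+1+\min\Big\{\sqrt{U/a}\,\log\frac2\epsilon,\ \ Q+\sqrt U\Big(\log\frac2\epsilon+Q\log\frac Ua\Big)\Big\}.$$

*Proof.* We build a polynomial for (A1). Take one factor $1-x/\xi$ for each eigenvalue $\xi>U$. These factors have modulus at most $1$ on $[0,U]$. Multiplying by the polynomial (A2) for $[a,U]$ gives the first bound.

For the second bound, also take a factor $1-x/\xi$ for each eigenvalue $\xi<1$. By Lemma 1, their product has modulus at most $(U/a)^Q$ on $[1,U]$. Then use (A2) on $[1,U]$ with accuracy $\epsilon(a/U)^Q$. □

## B.2 Spectra on which it is slow

Chebyshev nodes are the classical worst case for conjugate gradient [7]. We need a version that tolerates rounding.

**Lemma 3 (approximate nodes).** *Let $t\ge1$, $T=16t$, and $x_j=U\sin^2\frac{j\pi}{2T}$ for $1\le j<T$. Suppose that $|\xi_j-x_j|\le U/T^2$ for each $j$. Then every residual polynomial of degree at most $t$ satisfies $\max_j|p(\xi_j)|\ge3/4$.*

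*Proof.* Since $\sin\frac\pi{2T}\ge1/T$, every $\xi_j$ lies in $[0,U]$. Let $S=\sup_{[0,U]}|p|\ge1$. The trigonometric polynomial $p(U\sin^2(\varphi/2))$ has degree at most $t$. It attains modulus $S$ at some $\varphi\in[0,\pi]$, which is within $\pi/T$ of $j\pi/T$ for some $1\le j<T$. The two inequalities in (A3) give
$$|p(\xi_j)|\ge S\Big(1-\frac{\pi t}T-\frac{2t^2}{T^2}\Big)\ge\frac34.\qquad\square$$

# Appendix C. Probabilistic estimates

## C.1 The extreme eigenvalues

**Lemma 4.** *Let $\epsilon,\delta\in(0,1/2]$, $\ell=\log\frac\Lambda{\epsilon\delta}$ and $s=40k\ell$. With probability at least $1-\delta$, for every $\mathcal H_M$, all eigenvalues lie in $[\rho/s,\,1+s]$.*

*Proof.* Operator inequalities are preserved by compression to a subspace, so it suffices to treat the unprojected features. Let $z_l=(\Sigma+sI)^{-1/2}v_{i_l}$ and $Z_l=(z_l\otimes z_l-\mathbb E[z_l\otimes z_l])/Q$. Then $\|Z_l\|\le k/s$ and
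$$\sum_l\mathbb EZ_l^2\preceq\frac ks\,\Sigma(\Sigma+sI)^{-1}.$$
Define $V$ by raising the top eigenvalue of the right-hand side to $k/s$. Then $\operatorname{Tr}V/\|V\|\le1+\Lambda$. Applying (A4) to $\pm Z_l$ gives $\|\sum_lZ_l\|\le1/2$, except with probability at most $8(1+\Lambda)e^{-4\ell}\le\delta$.

On this event, $\Sigma\preceq2G+sI$ and $G\preceq\frac32\Sigma+\frac s2I$. Since $s\ge40\rho$, it follows that $A\preceq(1+s)\hat A$ and $\hat A\preceq(s/\rho)A$. □

## C.2 A data set whose sample produces Chebyshev nodes

A *histogram* is a data set with $w_i=b_i=1$ and $\lambda=1/\Lambda$ whose features belong to an orthonormal family $(e_a)$. Let $\mu_a$ be the fraction of points equal to the *atom* $e_a$, and let $N_a$ be the number of times this atom occurs among the $Q$ draws. When $\mathcal H_M$ is the span of the atoms, $A$ and $\hat A$ are diagonal, and
$$A_{aa}=1+\Lambda\mu_a,\qquad h_a=\Lambda\mu_a,\qquad\xi_a=\frac{1+\Lambda\mu_a}{1+kN_a/\rho}.\tag{C.1}$$
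Here $\xi_a$ is the eigenvalue of $e_a$.

**Lemma 5.** *Let $n\ge\Lambda^2$ and $r=\lceil8e^8\log\Lambda\rceil$. Let $t\ge1$ be an integer, $T=16t$, $1\le\omega\le k/\rho$ and $U=4T^2/\omega$. Assume that*
$$U\le k,\qquad4rTU\le\Lambda,\qquad\text{and either }\ \omega=1\ \text{ or }\ 16r\sqrt\omega\le Q.\tag{C.2}$$
*There is a histogram with one filler atom of mass at least $1/2$ and at most $r(T+\rho\omega)$ other atoms, each of mass at least $11/(4\Lambda)$, with the following property. With probability at least $1-1/(2\Lambda)$, each node $x_j$ of Lemma 3 is within $1/\Lambda$ of the eigenvalue of a non-filler atom.*

*Proof.* Note that $x_j\ge Uj^2/T^2=4j^2/\omega$. We create one class of atoms for each node.

- If $x_j\ge4$, the class is *high*. It has $r$ atoms of nominal mass $(x_j-1)/\Lambda$. Such an atom *succeeds* if $N_a=0$.
- If $x_j<4$, the class is *low*. It has $\lceil r\rho/x_j\rceil\le2r\rho/x_j$ atoms of nominal mass $(x_j(1+k/\rho)-1)/\Lambda$. Such an atom *succeeds* if $N_a=1$.

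Since $x_jk/\rho\ge4$, all nominal masses are at least $3/\Lambda$. Round them down to multiples of $1/n$. This changes $\Lambda\mu_a$ by at most $1/\Lambda\le1/4$. By (C.1), a successful atom has its eigenvalue within $1/\Lambda$ of $x_j$.

*Masses.* A high atom has $Q\mu_a\le U/k\le1$. The high classes have total mass at most $rTU/\Lambda\le1/4$. A low atom has
$$\frac{x_j}{2\rho}\le Q\mu_a\le\frac{2x_j}\rho\le8,$$
so a low class has mass at most $4r/Q$. Low classes have $j<\sqrt\omega$. There are none if $\omega=1$, and otherwise their total mass is at most $4r\sqrt\omega/Q\le1/4$. The filler receives the remaining mass. The number of low atoms is at most $\sum_jr\rho\omega/(2j^2)\le r\rho\omega$.

*Probability.* Suppose first that the $N_a$ are independent Poisson variables with means $Q\mu_a$. A high class has no successful atom with probability at most $e^{-r/e}\le\Lambda^{-4}$. For a low class, this probability is at most
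$$\exp\Big(-\frac{r\rho}{x_j}\cdot\frac{x_j}{2\rho}\,e^{-8}\Big)\le\Lambda^{-4}.$$
There are at most $\Lambda$ classes, by the lower bound on the masses. The true law is obtained by conditioning on $\sum_aN_a=Q$, an event of probability at least $1/(e\sqrt Q)$. The failure probability is therefore at most $e\Lambda^{-5/2}\le1/(2\Lambda)$. □

## C.3 Adaptive products with a Gaussian matrix

We first recall a classical estimate.

**Lemma 6.** *If $z$ is standard Gaussian in $\mathbb R^d$ with $d\ge5$, and $y$ is fixed, then $\mathbb E\|y+z\|^{-2}\le1/(\|y\|^2+d-4)$.*

*Proof.* The expectation equals $\mathbb E(d-2+2N)^{-1}$, where $N$ is Poisson with mean $\|y\|^2/2$. The Poisson identity $\mathbb E[N]\,\mathbb Ef(N)=\mathbb E[Nf(N-1)]$ gives
$$(\|y\|^2+d-4)\,\mathbb E\frac1{d-2+2N}\le\mathbb E\frac{2N+d-4}{d-4+2N}=1.\qquad\square$$

The use of nearly square Gaussian matrices and of conditioning on past products follows [4]; two-sided Gaussian queries also appear in [19]. We need a bound for products on both sides, without logarithmic losses, in a dimension only proportional to the number of products.

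**Lemma 7 (two-sided products).** *Let $X$ be a $(D+4)\times D$ standard Gaussian matrix with $D\ge16$, and let $e\in\mathbb R^D$ be a unit vector. A deterministic procedure makes at most $q\le D/2$ adaptive products $Xv$ or $X^\top a$. Let $V$ be the span of its vectors $v$. For every $\eta>0$,*
$$\mathbb P\Big(\sup_{0\ne\theta\in V}\frac{\langle e,\theta\rangle^2}{\|X\theta\|^2}>\eta\Big)\le C\sqrt{\frac q{D\eta}}.$$

*Proof.* We construct a short vector $u$ with $e-X^\top u\perp V$. Then $\langle e,\theta\rangle=\langle u,X\theta\rangle$ on $V$, so the supremum is at most $\|u\|^2$.

**Step 1: the conditional law.** We maintain spaces $V\subset\mathbb R^D$ and $\mathcal U\subset\mathbb R^{D+4}$ with $XV\subset\mathcal U$. The history determines $X$ on $V$ and $X^\top$ on $\mathcal U$. We may assume that each query is a unit vector orthogonal to the corresponding space. After a right query $v$, write $Xv=P_{\mathcal U}Xv+\chi a$ with $\|a\|=1$ and $\chi>0$, and reveal $X^\top a$ as well. Thus every step adds one unit vector $a$ to $\mathcal U$.

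Each answer is a linear function of $X$ chosen from the past. By induction and rotational invariance, the block of $X$ from $V^\perp$ to $\mathcal U^\perp$ is standard Gaussian given the history. Put $d=D-\dim\mathcal U\ge D/2$. Primes denote values after the step, and one-step expectations are conditional on the history.

- At a left query $a$, the answer $z=X^\top a$ is standard Gaussian in $V^\perp$.
- At a right query $v$, we have $X^\top a=\chi v+z$. Here $\chi^2\sim\chi_{d+4}^2$, and $z$ is an independent standard Gaussian vector in $V'^\perp$, where $V'=V\oplus\mathbb Rv$.

**Step 2: a potential.** For a subspace $S$ on which $X^\top$ is injective, let
$$\Phi(S)=1+\|(X^\top|_S)^{-1}\|_{\mathrm{HS}}^2.$$
Suppose that $f\perp S$ is nonzero and $X^\top f=X^\top s+y$, with $s\in S$ and $0\ne y\perp X^\top S$. The inverse on the larger space sends $y$ to $f-s$, so
$$\Phi(S\oplus\mathbb Rf)=\Phi(S)+\frac{\|f\|^2+\|s\|^2}{\|y\|^2}.\tag{C.3}$$
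If $z$ is standard Gaussian in a space containing $X^\top S$, write
$$z=X^\top s(z)+z^\perp,\qquad s(z)\in S,\quad z^\perp\perp X^\top S.\tag{C.4}$$
The two parts are independent and centred, and $1+\mathbb E\|s(z)\|^2=\Phi(S)$.

Let $F=\{f\in\mathcal U:X^\top f\perp V\}$. Since $X$ is almost surely injective, $\dim F=\dim\mathcal U-\dim V$. We claim that
$$\mathbb E\,\Phi(F')\le\frac{d+4}{d-4}\,\Phi(F).\tag{C.5}$$
The computation also shows inductively that $X^\top$ is almost surely injective on $F$.

At a left query, $F'=F\oplus\mathbb Ra$. Use (C.4) with $S=F$, so that $z^\perp$ is $d$-dimensional. Then (C.3) gives $\mathbb E\Phi(F')=(1+\frac1{d-2})\Phi(F)$.

At a right query, let $S=\{f\in F:\langle X^\top f,v\rangle=0\}$ and use (C.4) with this $S$. If $S=F$, then $F'=F$ and $z^\perp$ is $(d-1)$-dimensional. Otherwise $z^\perp$ is $d$-dimensional, and $F=S\oplus\mathbb Rf$ for a unit vector $f\perp S$. Write
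$$X^\top f=\sigma v+X^\top s_0+y,\qquad\sigma\ne0,\quad s_0\in S,\quad y\perp V'+X^\top S.$$
Then $F'=S\oplus\mathbb R(\chi f-\sigma a)$, and (C.3) gives
$$\Phi(F)-\Phi(S)=\frac{1+\|s_0\|^2}{\sigma^2+\|y\|^2},\qquad\Phi(F')-\Phi(S)=\frac{\chi^2+\sigma^2+\|\chi s_0-\sigma s(z)\|^2}{\|\chi y-\sigma z^\perp\|^2}.$$
By independence and Lemma 6, the mean of the last fraction over $z$ is at most
$$\frac{\chi^2(1+\|s_0\|^2)}{\chi^2\|y\|^2+(d-4)\sigma^2}+\frac{\Phi(S)}{d-4}.$$
The first term is concave in $\chi^2$, whose mean is $d+4$. Its expectation is therefore at most $\frac{d+4}{d-4}(\Phi(F)-\Phi(S))$. This proves (C.5).

The factor in (C.5) is at most $1+32/D$. There are at most $D/2$ steps, and initially $\Phi=1$. The maximal inequality for nonnegative supermartingales gives, for every $B>0$,
$$\mathbb P(\Phi(F)\text{ ever exceeds }B)\le\exp(16)/B.\tag{C.6}$$

**Step 3: the vector $u$.** We maintain $e=X^\top u+\zeta$ with $u\in\mathcal U$ and $\zeta\perp V$, starting from $u=0$. A left query changes neither vector. At a right query, put $\alpha=\langle\zeta,v\rangle$ and, with $S$ as in Step 2, set
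$$u'=u+\frac\alpha\chi\,(a-s(z)),\qquad\zeta'=\zeta-\alpha v-\frac\alpha\chi\,z^\perp.$$
The invariant is preserved because $X^\top(a-s(z))=\chi v+z^\perp$. Since $\mathbb E\chi^{-2}=1/(d+2)$ and $a\perp\mathcal U$,
$$\mathbb E\|\zeta'\|^2\le\|\zeta\|^2-\alpha^2+\frac{\alpha^2d}{d+2}\le\|\zeta\|^2,$$
$$\mathbb E\|u'\|^2=\|u\|^2+\frac{\alpha^2\Phi(S)}{d+2}\le\|u\|^2+\frac2D\,\|\zeta\|^2\Phi(F).$$
Stop the process when $\Phi(F)$ first exceeds $B$. The stopped vector satisfies $\mathbb E\|u\|^2\le2qB/D$. With (C.6), the final vector satisfies
$$\mathbb P(\|u\|^2>\eta)\le\frac{\exp(16)}B+\frac{2qB}{D\eta}.$$
Take $B=\sqrt{D\eta/q}$. □

# Appendix D. Final bounds

## D.1 Proof of Theorem 1

**Upper bound.** Work on the event of Lemma 4. Apply Lemma 2 with $a=\rho/s$ and $1<U\le1+\max\{s,\Lambda\}$. Since $\log(U/a)\le C\ell$,
$$\tau(\epsilon)\le J+C\sqrt{UL}\,\ell^{3/2}.$$
The choice $J=0$, $U=1+s$ gives $C\sqrt{kL}\,\ell^2$. By Lemma 1, we may also choose $J=\lceil(\Lambda L)^{1/3}\rceil$ and $U=1+\Lambda/J$. Since $L\le\Lambda$, we then have $UL\le2(\Lambda L)^{2/3}$, which gives $C(\Lambda L)^{1/3}\ell^{3/2}$. This proves (a).

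With no preconditioner, the first bound of Lemma 2 applies with $a=1$, $J=\lceil\Lambda^{1/3}\rceil$ and $U=1+\Lambda/J$. It gives $C\Lambda^{1/3}\log(2/\epsilon)$.

**Lower bound.** With $r$ as in Lemma 5, set
$$t=\Big\lfloor\frac{\mathcal T}{512r}\Big\rfloor,\qquad\omega=\max\Big\{1,\ \min\Big\{\frac k\rho,\Big(\frac Q{16r}\Big)^2\Big\}\Big\}\ge\frac L{(16r)^2}.$$
It suffices to prove $\tau(\Lambda^{-1/2})>t$. If $t=0$, a histogram with one atom will do. Otherwise $T=16t\le\mathcal T/(32r)$. Hence $4T^2\le k\omega$ and $16rT^3\le\Lambda\omega$, so (C.2) holds. Take the histogram of Lemma 5.

Every atom has mass at least $2/\Lambda$. Thus $M\ge\Lambda\log\Lambda$ uniform centres miss some atom with probability at most $(\Lambda/2)\Lambda^{-2}$. With probability at least $1-1/\Lambda$, the centres span all atoms and the conclusion of Lemma 5 holds.

By (C.1), atom $a$ contributes $E_a=(\Lambda\mu_a)^2/(1+\Lambda\mu_a)$ to $\|\theta_*\|_A^2$. We have $\sum_aE_a<\Lambda$, and $E_a\ge121/60>2$ for each non-filler atom. Since $1/\Lambda<4/\omega=U/T^2$, Lemma 3 and (A1) give
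$$\frac{\|\theta_t-\theta_*\|_A^2}{\|\theta_*\|_A^2}=\min_p\frac{\sum_aE_a\,p(\xi_a)^2}{\sum_aE_a}\ge\frac{2\,(3/4)^2}\Lambda>\frac1\Lambda.\qquad\square\tag{D.1}$$

**Remark 1 (Gaussian kernel).** Place the atoms on a line at mutual distances tending to infinity. Their Gaussian Gram matrix tends to the identity. For each successful outcome of the sampling, (D.1) shows that the $t$-th Krylov space has dimension $t$. The $t$-th iterate is therefore continuous in the Gram matrix at the identity. There are finitely many outcomes and (D.1) is strict, so it persists for large distances.

**Remark 2 (constant accuracy).** Let $\rho=1$, with $b$ and $\mathcal H_M$ independent of the sample. Let $\nu_i$ be the fraction of $\|\theta_*\|_A^2$ carried by the eigenvalue $\xi_i$. Then $\sum_i\nu_i/\xi_i=\|\theta_*\|_{\hat A}^2/\|\theta_*\|_A^2$ has mean $1$. With probability at least $1-\delta$, the eigenvalues below $a=\epsilon^2\delta/2$ carry a fraction at most $\epsilon^2/2$. The first polynomial in Lemma 2, taken with accuracy $\epsilon/2$, has modulus at most $1$ on them. For constant $\epsilon$ and $\delta$, the proof of (a) then gives $\tau(\epsilon)=\tilde O(\min\{\sqrt k,\Lambda^{1/3}\})$ with probability at least $1-2\delta$.

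## D.2 Proof of Theorem 2

Conjugate gradient terminates within $\dim\mathcal H_M\le Q$ steps. Theorem 1(a) holds for all subspaces simultaneously, and $\mathcal T\le k$. This proves (a).

For (b), let $t=\lfloor\min\{Q,k\}/(256r^2)\rfloor$. As before, we may assume $t\ge1$. Take $\omega=T=16t$, so that $U=4T$. Then (C.2) holds, since $T\le\min\{Q,k\}/(16r^2)$ and $\min\{Q,k\}^2\le\Lambda$. The histogram of Lemma 5 has at most $2rT$ non-filler atoms.

We now make every direction available to the centres while barely changing $\hat A$. For each non-filler atom $a$, move $\lceil nr/Q\rceil$ points from the filler to $\eta e_a$, where $\eta>0$ is small. The total mass moved is at most $4r^2T/Q\le1/4$. Every coordinate axis, including that of the filler, now carries mass at least $r/Q$. The $Q$ centres therefore span the whole space, except with probability at most $\Lambda e^{-r}\le1/(2\Lambda)$.

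The counts $N_a$ of the unit-norm non-filler atoms keep the same joint law. A union bound, which needs no independence between the two samples, shows that the spanning event and the event of Lemma 5 hold together with probability at least $1-1/\Lambda$.

On these events, $A$ and $\hat A$ are diagonal. As $\eta\to0$, the quantities $\xi_a$ and $E_a$ converge to those given by (C.1), with the reduced filler mass. The convergence is uniform over the finitely many outcomes. For small $\eta$ we retain the strict inequalities $|\xi_a-x_j|<U/T^2$ for successful atoms, $E_a>2$ for non-filler atoms, and $\sum_aE_a<\Lambda$. Hence (D.1) holds and $\tau(\Lambda^{-1/2})>t$. □

## D.3 Proof of Theorem 3

We use many independent blocks. A pass acts on all of them, whereas a read concerns only one.

**The distribution.** Let $K\ge3$ be a large absolute integer, and put
$$D=K^4t,\qquad J=\lceil Q/t\rceil,\qquad m=JD.$$
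Then $JD^3\le K^{12}t^2(Q+t)\le K^{12}c\Lambda$. We choose $K$ first and $c$ afterwards. In particular, we may assume $J(D+4)\le n-1$.

Let $X_1,\dots,X_J$ be independent $(D+4)\times D$ standard Gaussian matrices. Call block $j$ *good* if every row of $X_j$ has squared norm at most $4D$. By a Chernoff bound, a block is bad with probability at most $(D+4)2^{D/2}\exp(-D)$. Set $\tilde X_j=X_j$ for good blocks and $\tilde X_j=\sqrt D\binom I0$ for bad ones.

Fix a unit vector $e\in\mathbb R^D$. The data set consists of the following points.

- The first is $\phi_1=(e,\dots,e)/\sqrt J$.
- Each row of $\tilde X_j/(2\sqrt D)$ is placed in the $j$-th block of coordinates and repeated $R=\lfloor(n-1)/(J(D+4))\rfloor$ times.
- The remaining points are zero.

All norms are at most $1$. Take $b=(1,0,\dots,0)$. Relative errors are unchanged when $h$ and the output are rescaled together, so we may take $h=(e,\dots,e)$. Since $\Lambda/n\le1$,
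$$A_0\preceq A\preceq2A_0,\qquad A_0=\bigoplus_j(I+\beta\tilde X_j^\top\tilde X_j),\qquad\beta=\frac{\Lambda R}{4Dn}\ge\frac\Lambda{32JD^2}.$$

**The value of the solution.** Let $Y_j=e^\top(X_j^\top X_j)^{-1}e$ and $Z_j=e^\top(X_j^\top X_j)^{-2}e$. The inequality $(x+1/\beta)^{-1}\ge x^{-1}-x^{-2}/\beta$ gives
$$\beta\|\theta_*\|_A^2\ge\frac12\sum_j\big(Y_j-Y_j\mathbf 1_{j\text{ bad}}-Z_j/\beta\big).$$
By (A5) and Markov's inequality, $\sum_j1/Y_j\le50J$ with probability at least $0.9$. On that event, Cauchy–Schwarz gives $\sum_jY_j\ge J/50$. Also by (A5),
$$\mathbb E\big[Y_j\mathbf 1_{j\text{ bad}}+Z_j/\beta\big]\le\mathbb P(j\text{ bad})^{1/2}+11JD^3/\Lambda\le10^{-3}$$
for large $K$ and small $c$. The subtracted terms then sum to at most $J/100$ with probability at least $0.9$. Thus, with probability at least $0.8$,
$$\beta\|\theta_*\|_A^2\ge J/200.\tag{D.2}$$

**The value of the output.** By averaging over its random seed, we may assume that the solver is deterministic. Let $\hat\theta=(\hat\theta_j)_j$ be its output, and put $g_j=\langle e,\hat\theta_j\rangle^2/\|\tilde X_j\hat\theta_j\|^2$, with $g_j=0$ if $\hat\theta_j=0$. Completing the square in each block gives
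$$\beta\big(\|\theta_*\|_A^2-\|\hat\theta-\theta_*\|_A^2\big)=\beta\big(2\langle h,\hat\theta\rangle-\|\hat\theta\|_A^2\big)\le\sum_jg_j.\tag{D.3}$$
A bad block has $g_j\le1/D$, and a good block has $g_j\le Y_j$. Let $Q_j$ be the number of reads in block $j$. At most $J/K$ blocks have $Q_j>Kt$.

Fix $j$ and condition on the other blocks. Simulate the solver with $X_j$ in place of $\tilde X_j$, extending it arbitrarily within its budgets on inadmissible data. Abort if it requests more than $Kt$ reads in block $j$. A pass costs two products with $X_j$ or its transpose, and a read in that block costs one. Finally, compute $X_j\hat\theta_j$. The simulation uses at most $2t+Kt+1\le2Kt\le D/2$ products.

The simulation agrees with the true run whenever block $j$ is good and $Q_j\le Kt$. Lemma 7 with $\eta=1/K$ therefore gives
$$\mathbb P(j\text{ good},\ Q_j\le Kt,\ g_j>1/K)\le C/K.$$
By Cauchy–Schwarz and $\mathbb EY_j^2\le1$,
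$$\mathbb Eg_j\le\frac1D+\frac1K+\Big(\frac CK+\mathbb P(Q_j>Kt)\Big)^{1/2}.$$
Averaging over $j$ and using concavity gives $\mathbb E\sum_jg_j\le CJ/\sqrt K$, which is at most $10^{-4}J$ for large $K$. Hence $\sum_jg_j\le J/1000$ with probability at least $0.9$.

This event and (D.2) hold together with probability at least $0.7$. By (D.3), the squared relative error is then at least $1-200/1000>1/4$. □
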